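# Minimax Rates for Proximal Causal Learning: Causal Effects from Fewer Samples than Proxy Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal causal learning recovers the effect of a treatment under hidden confounding from two proxies of the confounder. Existing guarantees require enough data to learn functions of the proxies. This can be out of reach when the proxies take many values, and the number of samples needed for the effect itself has not been determined. We determine it for the discrete proximal model. Suppose that the confounder takes at most $k$ values, each proxy takes at most $d$ values, and the overlap and completeness constants are fixed and small. Then the minimax mean squared error from $n$ observations is of order
$$\min\Big\{1,\ \frac1n\Big(1+\frac dn\Big)^{4k-4}\Big\}$$
for all $n$ and $d$. The parametric rate is therefore attainable exactly when $d=O(n)$, and consistency is possible exactly when $n\gg d^{1-1/(4k-3)}$. For a binary confounder the threshold is $d^{4/5}$, far below the sample size at which the first-stage regression can be learnt. If no proxy value has probability above $O(1/d)$, the exponent $4k-4$ becomes $2k-2$. Our estimator counts chains of repeated proxy values and extrapolates the counts to chains of length zero.

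## 1 Introduction

We study how many observations are needed to estimate a causal effect from proxies of a hidden confounder. The data are $n$ independent copies of $(A,Z,W,Y)$, where $A\in\{0,1\}$ is a treatment, $Y\in[-1,1]$ is an outcome, and $Z,W\in[d]$ are proxies of an unobserved confounder $U$ with at most $k$ values. The target is the mean outcome under treatment,
$$\theta=\sum_u \mathbb P(U=u)\,\mathbb E[Y\mid A=1,U=u].\tag{P}$$
Under conditional independence and completeness assumptions, $\theta=\mathbb E[h(W)]$ for any *bridge function* $h$ that solves $\mathbb E[Y-h(W)\mid Z,A=1]=0$ (Miao et al., 2018).

Estimators of $\theta$ usually follow this formula. They fit a bridge function, either through a first-stage regression on $Z$ or against a class of test functions of $Z$, and then average it. Doubly robust estimators fit a second bridge, so that their bias is a product of two errors (Kallus et al., 2021; Ghassami et al., 2022; Cui et al., 2024). For unrestricted functions on $d$ symbols, the usual bound on each error is about $\sqrt{d/n}$. The resulting guarantee for $\theta$ is about $n^{-1/2}+d/n$. It gives the parametric rate for $d\lesssim\sqrt n$ and is vacuous for $d\ge n$.

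Yet a simple confounder can have proxies with very many values, such as words, diagnosis codes or quantised images. When $d\gg n$, most of these values never occur in the sample. Can the effect still be estimated, and at what rate?

We answer both questions with matching upper and lower bounds. The information lies in *chains of collisions*: two observations share a value of $Z$, the second shares a value of $W$ with a third, and so on. Chains with $2(k-1)$ collisions set the rate. Our contributions are as follows.

- In Section 4.1, we express $\theta$ through the zeroth term of a sequence of $2\times2$ moment matrices whose later terms count chains. We prove a sharp stability bound for recovering this term.
- In Section 4.2, we give an estimator that computes these moments in linear time and then solves a problem in $3(k-1)$ real variables.
- In Section 4.3, we show that the estimator is minimax optimal, with no logarithmic gap, for every $n$ and $d$. The result also covers every bound $\beta\ge4/d$ on the largest proxy probability.
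- In Section 4.4, we show that our model class is well posed uniformly in $d$, so the rates are not caused by growing ill-posedness.

## 2 Related Works

### 2.1 Proximal Causal Learning

Identification from two proxies is due to Kuroki and Pearl (2014) and Miao et al. (2018). Shi et al. (2020) developed semiparametric theory for the categorical model with fixed alphabets, and Cui et al. (2024) treated general proxies. Kernel and neural estimators include those of Mastouri et al. (2021), Xu et al. (2021) and Bozkurt et al. (2026). Shen et al. (2025) gave upper and lower bounds, under smoothness conditions, that apply to estimating the bridge function. Deaner (2021) exploited the low rank induced by a low-dimensional confounder in linear models with many proxies. We know of no earlier consistent estimator of (P) for $n=o(d)$, and no earlier lower bound for (P) that grows with $d$ at fixed $k$.

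The closest minimax result concerns an *observed* confounder with $d$ values. There, Zeng et al. (2024) proved a lower bound of order $d^2/(n\log n)^2+1/n$ on the mean squared error, which rules out a polynomial saving over $n\asymp d$. Our result shows that such a saving is possible when the $d$-valued variables are proxies of a confounder with few values.

### 2.2 Estimation from Sublinear Samples

Our proofs build on several existing ideas. U-statistics indexed by chains appear in higher-order influence functions (Robins et al., 2008) and in the work of Kong and Valiant (2018) on estimating learnability. We evaluate the links of a chain on separate folds, as in cross-fitting (Chernozhukov et al., 2018). Dann et al. (2021) used low rank to extrapolate a sequence through a linear recurrence. Wu and Yang (2020) projected noisy moments onto a model and analysed the result by moment comparison. Splitting frequent symbols with an auxiliary sample is the flattening technique of Diakonikolas and Kane (2016). The matrix factors in our stability proof are polynomial versions of the elementary factors of Potapov (1955).

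Our lower bound hides informative rare symbols among uninformative frequent ones, as in closeness testing (Batu et al., 2013; Valiant, 2011; Chan et al., 2014). In that problem, Poissonisation makes different symbols independent. Here each observation links two symbols, so we must compare two random graphs. The latent distributions in our construction are spectral measures of tridiagonal matrices, as in Gaussian quadrature (Golub and Welsch, 1969).

## 3 Preliminaries

### Notation

We write $[d]=\{1,\dots,d\}$ and $e_z$ for a standard basis vector. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $(N)_v=N(N-1)\cdots(N-v+1)$. Throughout, $k\ge2$ and
$$q=k-1.$$

### 3.1 The Proximal Model

**Assumption 1 (Proxies).** The support $\mathcal U$ of $U$ has at most $k$ points, $W\perp(A,Z)\mid U$, and $Y\perp Z\mid(A,U)$.

Define the matrices and vectors
$$F_{zu}=\mathbb P(Z=z\mid U=u,A=1),\qquad G_{wu}=\mathbb P(W=w\mid U=u),$$
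$$\nu_u=\mathbb P(U=u),\qquad \pi_u=\mathbb P(U=u,A=1),\qquad m_u=\mathbb E[Y\mid A=1,U=u].$$
Thus $\theta=\nu^\top m$.

**Assumption 2 (Overlap and completeness).** For some $\kappa,\sigma\in(0,1]$, we have $\pi_u\ge\kappa$ for all $u\in\mathcal U$, and
$$\|Fx\|_1\ge\sigma\|x\|_1,\qquad \|Gx\|_1\ge\sigma\|x\|_1\qquad\text{for all }x\in\mathbb R^{\mathcal U}.$$

The second condition quantifies the full-rank assumption used for identification. A condition of this form is called observability in the study of partially observed systems (Golowich et al., 2023).

For $\beta\in[1/d,1]$, let $\mathcal M$ be the class of laws that satisfy both assumptions and have all entries of $F$ and $G$ at most $\beta$. The choice $\beta=1$ imposes no further restriction. The minimax risk is
$$\mathfrak R=\inf_{\widehat\theta}\sup_{P\in\mathcal M}\mathbb E_P(\widehat\theta-\theta)^2,$$
where estimators may be randomised and may depend on the parameters of $\mathcal M$. Our bounds are stated in terms of
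$$D=\max\{n,1/\beta\},\qquad \Lambda=\frac{(d+n)^2}{\sigma^4\,nD}\ \ge1.\tag{1}$$

### 3.2 Standard Tools

We use three standard results (Boucheron et al., 2013; Tsybakov, 2009). Let $S$ be a square-integrable function of independent variables $O_1,\dots,O_n$.

- *Efron–Stein.* If $S^{(i)}$ does not depend on $O_i$, then $\operatorname{Var}S\le\sum_i\mathbb E(S-S^{(i)})^2$.
- *McDiarmid.* If changing one $O_i$ changes $S$ by at most $1$, then $\mathbb P(|S-\mathbb ES|\ge s)\le2e^{-2s^2/n}$.
- *Le Cam.* If $Q$ and $Q'$ are mixtures of $n$-sample laws from $\mathcal M$ whose targets equal $\theta$ and $\theta'$, respectively, then $\mathfrak R\ge(\theta-\theta')^2(1-\mathrm{TV}(Q,Q'))/8$.

## 4 Estimating the Effect from Collisions

We first record that the usual first stage is unavailable when $n$ is small relative to $d$. Here and in Theorem 6, $c_k>0$ is a sufficiently small constant that depends only on $k$. All proofs are in the appendices.

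**Proposition 1.** *Let $\kappa,\sigma\le c_k$, $\beta\ge4/d$ and $n\le c_kd$. Every estimator $\widehat s$ of $s(z)=\mathbb E[Y\mid Z=z,A=1]$ satisfies*
$$\sup_{P\in\mathcal M}\ \mathbb E\sum_z\mathbb P(Z=z\mid A=1)\,(\widehat s(z)-s(z))^2\ge c_k\sigma^2.$$

We therefore work with a fixed number of scalar summaries, each of which has an unbiased estimator.

### 4.1 Chain Moments

For a pair $\zeta=(O,O')$ of independent observations, define
$$r(\zeta)=AA'(Y-Y')\,e_Z,\qquad a(\zeta)=(A'-A)\,e_W,\qquad M(\zeta)=AA'\,e_Z(e_W-e_{W'})^\top.$$
Taking differences removes the constant function, which lowers the rank of the mean of $M(\zeta)$ to at most $q$. Arrange these objects as
$$V(\zeta)=\begin{pmatrix}r(\zeta)&0\\0&a(\zeta)\end{pmatrix},\qquad T(\zeta)=\begin{pmatrix}0&M(\zeta)\\M(\zeta)^\top&0\end{pmatrix}.$$
The rows are indexed by the disjoint union of the two alphabets, and $V(\zeta)$ has two columns. We omit the argument $\zeta$ to denote expectations. For a scale $\rho>0$, the *chain moments* are
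$$\mu_j=\rho^j\,V^\top T^{j-1}V\in\mathbb R^{2\times2},\qquad j\ge1.\tag{2}$$
The entries of $\mu_j$ are weighted probabilities of chains with $j$ collisions.

These moments depend on few parameters. For $\eta>0$, let $\mathcal P_\eta$ be the set of real tuples $\gamma=(s_i,\bar r_i,\bar a_i)_{i\le q}$ with every $s_i\ge\eta$. Put $v_{i,\pm}=(\bar r_i,\pm\bar a_i)^\top/\sqrt2$ and
$$\mu_j(\gamma)=\sum_{i=1}^q\sum_\pm(\pm s_i)^{j-1}v_{i,\pm}v_{i,\pm}^\top,\qquad j\ge0.\tag{3}$$
The zeroth term has the special form
$$\mu_0(\gamma)=\begin{pmatrix}0&\psi(\gamma)\\\psi(\gamma)&0\end{pmatrix},\qquad\psi(\gamma)=\sum_{i=1}^q\frac{\bar r_i\bar a_i}{s_i}.\tag{4}$$

**Lemma 2 (Representation).** *Suppose that Assumptions 1 and 2 hold on alphabets of size at most $d'$, and let $\eta=\rho\kappa^2\sigma^2/d'$. There is $\gamma\in\mathcal P_\eta$ such that $\mu_j=\mu_j(\gamma)$ for all $j\ge1$ and*
$$\theta=\frac{\mathbb E[AY]+\psi(\gamma)}{\mathbb E[A]}.$$

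It remains to recover $\mu_0$ from noisy values of $\mu_1,\mu_2,\dots$. The cost of this extrapolation determines the rate.

**Theorem 3 (Stability).** *Let $\eta\in(0,1]$ and $\gamma,\gamma'\in\mathcal P_\eta$. Then*
$$|\psi(\gamma)-\psi(\gamma')|\le(8/\eta)^{2q}\max_{1\le j\le4q}\|\mu_j(\gamma)-\mu_j(\gamma')\|.$$

A scalar recurrence for the off-diagonal entries would give the factor $\eta^{-4q}$, which is too large for our purposes. We instead use a matrix recurrence and bound the determinant of $\mu_0(\gamma)-\mu_0(\gamma')$. By (4), this determinant is minus the *square* of the error, which halves the exponent. The theorem needs no upper bound on the $s_i$. This matters because proxy probabilities can lie on many different scales.

### 4.2 The Chain Estimator

Frequent symbols produce many collisions and inflate the variance of empirical chain counts. We first split each such symbol into several artificial ones. This preserves $\theta$ and Assumptions 1 and 2. We then estimate the factors of (2) on separate folds, so that their product is unbiased.

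**Algorithm 1 (Chain estimator).**

1. Set $n_0=\lfloor n/(8q+4)\rfloor$, $\rho=\sqrt{nD}$ and $\eta=\kappa^2/\sqrt\Lambda$. If $n_0=0$, return $0$.
2. Form an auxiliary fold and folds $0,\dots,4q$. These are disjoint and contain $2n_0$ observations each.
3. Let $H_z$ and $H'_w$ count the occurrences of $Z=z$ and $W=w$ in the auxiliary fold. In all other folds, replace $Z$ by $(Z,I)$ and $W$ by $(W,I')$. The indices $I$ and $I'$ are drawn independently and uniformly from $[1+H_Z]$ and $[1+H'_W]$.
4. Divide fold $l$ into $n_0$ disjoint pairs. Let $\widehat V_l$ and $\widehat T_l$ be the averages of $V(\zeta)$ and $T(\zeta)$ over these pairs.
5. For $1\le j\le4q$, compute $\widehat\mu_j=\rho^j\,\widehat V_0^\top\widehat T_1\cdots\widehat T_{j-1}\widehat V_j$.
6. Choose $\widehat\gamma\in\mathcal P_\eta$ that minimises $\max_{1\le j\le4q}\|\mu_j(\gamma)-\widehat\mu_j\|$ to within $n^{-1/2}$.
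7. Let $\overline{A}$ and $\overline{AY}$ be sample means. Return $(\overline{AY}+\psi(\widehat\gamma))/\max\{\overline A,\kappa\}$, clipped to $[-1,1]$.

Each matrix in step 4 has $O(n)$ nonzero entries. For fixed $k$, steps 1–5 therefore take $O(n)$ arithmetic and dictionary operations. Step 6 involves $3q$ real variables, whatever the values of $n$ and $d$. Searching a countable dense subset of $\mathcal P_\eta$ makes this choice measurable.

### 4.3 Theoretical Analysis

The scale $\rho$ is chosen so that all chain moments have the same order of error.

**Lemma 4 (Moment errors).** *Let $\mu_j$ be the chain moments of the split model, given the auxiliary fold. For $P\in\mathcal M$, $n_0\ge1$ and $1\le j\le4q$,*
$$\mathbb E\|\widehat\mu_j-\mu_j\|^2\le C/n,$$
*where $C$ depends only on $k$ and $\kappa$.*

Together with Theorem 3, this gives the upper bound.

**Theorem 5 (Upper bound).** *There is $C$, depending only on $k$ and $\kappa$, such that Algorithm 1 satisfies*
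$$\sup_{P\in\mathcal M}\mathbb E(\widehat\theta-\theta)^2\le C\min\{1,\Lambda^{2q}/n\}.$$

No estimator does better.

**Theorem 6 (Lower bound).** *Let $\kappa,\sigma\le c_k$. Then $\mathfrak R\ge c_k/n$. If also $\beta\ge4/d$ and $n\le c_kd$, then*
$$\mathfrak R\ge c_k\min\{1,\Lambda^{2q}/n\}.$$

In the hard instances, $(A,Y)$, $Z$ and $W$ are mutually independent given $U$. The lower bound thus also holds under the stronger assumptions of multi-view mixture models. For $n\le c_kd$, the two theorems match in $n$, $d$, $\beta$ and $\sigma$ simultaneously. For $n>c_kd$, we have $\Lambda\le\sigma^{-4}(1+1/c_k)^2$, so they match for fixed $\sigma$. Substituting (1) gives our main result.

**Corollary 7 (Minimax rates).** *Fix $k\ge2$, $\kappa,\sigma\in(0,c_k]$ and $B\ge4$. Uniformly over all $n,d\ge1$,*
$$\mathfrak R\asymp\begin{cases}\min\Big\{1,\ \dfrac1n\Big(1+\dfrac dn\Big)^{4k-4}\Big\}&\text{if }\beta=1,\\[2ex]\min\Big\{1,\ \dfrac1n\Big(1+\dfrac dn\Big)^{2k-2}\Big\}&\text{if }\beta=\min\{1,B/d\}.\end{cases}$$

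Equivalently, for all sufficiently small $\varepsilon$, the sample size needed for root mean squared error $\varepsilon$ has the following order.

| Proxies | General $k$ | $k=2$, fixed $\varepsilon$ | $k=3$, fixed $\varepsilon$ |
|---|---|---|---|
| Unrestricted | $\varepsilon^{-2}+d^{\frac{4k-4}{4k-3}}\varepsilon^{-\frac2{4k-3}}$ | $d^{4/5}$ | $d^{8/9}$ |
| Probabilities at most $B/d$ | $\varepsilon^{-2}+d^{\frac{2k-2}{2k-1}}\varepsilon^{-\frac2{2k-1}}$ | $d^{2/3}$ | $d^{4/5}$ |

The exponents have a simple interpretation. Symbols of probability about $1/d$ produce about $n(n/d)^{2q}$ chains with $2q$ collisions. If all symbols are this rare, it is enough that this number be large. In general, symbols of probability about $1/n$ add fluctuations of order $\sqrt n$ to the count, and the signal must exceed them.

The same rates hold for the average treatment effect when the assumptions are imposed on both arms. The upper bound applies to each arm, and the untreated outcome is identically zero in our hard instances.

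### 4.4 Completeness and Ill-posedness

Ill-posedness is usually measured through the operator $\mathcal Kh=\mathbb E[h(W)\mid Z,A=1]$, acting between the $L_2$ spaces of $W$ and $Z$ given $A=1$. Up to a change of constants, our completeness condition says that this operator has full rank and is well conditioned.

**Proposition 8.** *Suppose that Assumption 1 holds and that $\min_u\pi_u\ge\kappa$.*

*(a) Under Assumption 2, $\mathcal K$ has rank $|\mathcal U|$, its nonzero singular values are at least $\kappa\sigma^2$, and some bridge function satisfies $\|h\|_\infty\le1/\sigma$.*

*(b) If $\mathcal K$ has rank $|\mathcal U|$ and its nonzero singular values are at least $s$, then Assumption 2 holds with $\sigma=s^2\sqrt\kappa$.*

None of these bounds depends on $d$. The growth of $\mathfrak R$ with $d$ is thus the cost of not knowing the operator.

## 5 Conclusion

We have determined the minimax rate of proximal causal learning with a finite confounder and large proxy alphabets. The effect can be estimated from polynomially fewer samples than the first stage, and the exponent depends on the number of confounder values.

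Some questions remain. Our constants grow quickly with $k$, and the lower bound requires $\kappa$ and $\sigma$ to lie below a constant depending on $k$. We have proved that the dependence on $\sigma$ is sharp only for $n\le c_kd$. Observed covariates, alphabets of very different sizes, and approximate conditional independence would each need further work.

## Appendix A. Proofs of the Upper Bound

In this appendix, $C$ denotes constants that depend only on $k$ and $\kappa$.

### A.1 Proof of Lemma 2

Let $p=\mathbb E[A]=\sum_u\pi_u$, $\omega_u=\nu_u/\pi_u$ and $\Sigma=p\operatorname{diag}(\pi)-\pi\pi^\top$. Assumption 1 gives
$$\mathbb E[Ae_Ze_W^\top]=F\operatorname{diag}(\pi)G^\top,\qquad\mathbb E[AYe_Z]=F\operatorname{diag}(\pi)m,$$
$$\mathbb E[Ae_Z]=F\pi,\qquad\mathbb E[Ae_W]=G\pi,\qquad\mathbb E[e_W]=G\nu.$$
Since $\Sigma\omega=p\nu-\pi$, it follows that
$$M=F\Sigma G^\top,\qquad r=F\Sigma m,\qquad a=G\Sigma\omega,\qquad\omega^\top\Sigma m=p\theta-\mathbb E[AY].$$

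The matrices $F$ and $G$ are injective, so there are vectors $h$ and $h'$ with $G^\top h=m$ and $F^\top h'=\omega$. Then $r=Mh$ and $a=M^\top h'$. Writing $M^+$ for the pseudoinverse, we obtain
$$a^\top M^+r=h'^\top Mh=\omega^\top\Sigma m=p\theta-\mathbb E[AY].\tag{5}$$

Next, $x^\top\Sigma x=\frac12\sum_{u,u'}\pi_u\pi_{u'}(x_u-x_{u'})^2$. Hence $\Sigma$ has rank $|\mathcal U|-1$, and its nonzero eigenvalues are at least $\kappa^2$. Also,
$$\|Fx\|\ge\|Fx\|_1/\sqrt{d'}\ge\sigma\|x\|/\sqrt{d'},$$
and the same holds for $G$. Therefore $\rho M$ has rank $|\mathcal U|-1\le q$, and its nonzero singular values are at least $\eta$.

Take a singular value decomposition $\rho M=\sum_is_i\phi_i\phi_i'^\top$, and set $\bar r_i=\sqrt\rho\,\phi_i^\top r$ and $\bar a_i=\sqrt\rho\,\phi_i'^\top a$. If there are fewer than $q$ terms, add triples $(\eta,0,0)$. The range of $\rho T$ has the orthonormal eigenbasis $(\phi_i,\pm\phi_i')/\sqrt2$, with eigenvalues $\pm s_i$. Both columns of $V$ lie in this range. Expanding (2) in this basis gives (3). Finally, $\psi(\gamma)=a^\top M^+r$, so (5) completes the proof. ∎

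### A.2 Proof of Theorem 3

List the $2q$ pairs $(\pm s_i,v_{i,\pm})$ of $\gamma$ as $(x_l,v_l)$, so that $\mu_j(\gamma)=\sum_lx_l^{j-1}v_lv_l^\top$ for $j\ge0$. Define $2\times2$ matrix polynomials by $\Theta^{[0]}=I$ and
$$\Theta^{[l]}(x)=\Big(I-\Pi_l+\frac{x-x_l}{1+|x_l|}\,\Pi_l\Big)\Theta^{[l-1]}(x).$$
Here $\Pi_l$ is a rank-one orthogonal projection whose range contains $\Theta^{[l-1]}(x_l)v_l$. Write $\Theta(x)=\Theta^{[2q]}(x)=\sum_{i=0}^{2q}\Theta_ix^i$. This polynomial has three properties.

1. We have $\Theta(x_l)v_l=0$ for every $l$. Indeed, $\Theta^{[l]}(x_l)v_l=0$, and later factors multiply on the left.
2. We have $\sum_i\|\Theta_i\|\le4^q$, since each of the $2q$ factors has two coefficients of norm at most $1$.
3. We have $|\det\Theta_0|=\prod_l|x_l|/(1+|x_l|)\ge(\eta/2)^{2q}$.

Construct $\Theta'$ from $\gamma'$ in the same way. By the first property,
$$\sum_{i,j=0}^{2q}\Theta_i\,\mu_{i+j}(\gamma)\,\Theta_j'^\top=\sum_lx_l^{-1}\big(\Theta(x_l)v_l\big)\big(\Theta'(x_l)v_l\big)^\top=0.$$
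The same sum with $\mu_{i+j}(\gamma')$ also vanishes, because then the right-hand factor is zero.

Let $\Delta_j=\mu_j(\gamma)-\mu_j(\gamma')$ and $\delta=\max_{1\le j\le4q}\|\Delta_j\|$. Subtract the two identities and isolate the term $i=j=0$. The second property gives
$$\|\Theta_0\Delta_0\Theta_0'^\top\|\le16^q\delta.$$
Every $2\times2$ matrix $X$ satisfies $|\det X|\le\|X\|^2$. By (4) and the third property,
$$(\eta/2)^{4q}\big(\psi(\gamma)-\psi(\gamma')\big)^2\le(16^q\delta)^2.$$
Taking square roots proves the theorem. ∎

### A.3 Proof of Lemma 4

**Step 1: power sums after splitting.** Let $f_z=\sum_uF_{zu}$ and $g_w=\sum_uG_{wu}$. Let $\tilde f$ and $\tilde g$ be the corresponding row sums in the split model, so that $\tilde f_{(z,i)}=f_z/(1+H_z)$. Put $J=8q$ and define $\xi>0$ by
$$\xi^J=\sum\tilde f^{J+1}+\sum\tilde g^{J+1},$$
where the sums run over the split alphabets. Since $\sum\tilde f\le k$ and $\sum\tilde g\le k$, Hölder's inequality gives
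$$\sum\tilde f^{i+1}\le k\xi^i,\qquad\sum\tilde g^{i+1}\le k\xi^i\qquad(0\le i\le J).\tag{6}$$

For $H\sim\mathrm{Bin}(N,p)$ with $p>0$,
$$\mathbb E(1+H)^{-J}\le J!\,\mathbb E\frac1{(H+1)\cdots(H+J)}\le\frac{J!}{(Np)^J}.$$
The second inequality follows from the identity $\binom Nh/(h+J)_J=\binom{N+J}{h+J}/(N+J)_J$. We have $\mathbb P(Z=z)\ge\kappa f_z$ and $f_z\le k\beta$, so
$$\mathbb E\sum\tilde f^{J+1}=\sum_zf_z^{J+1}\,\mathbb E(1+H_z)^{-J}\le k\min\Big\{(k\beta)^J,\frac{J!}{(2\kappa n_0)^J}\Big\}\le CD^{-J}.$$
The same argument applies to $\tilde g$. By Jensen's inequality,
$$\mathbb E\xi^i\le CD^{-i}\qquad(0\le i\le J).\tag{7}$$

**Step 2: connected collision patterns.** Condition on the auxiliary fold. The *visible entries* of a pair $\zeta$ are its split values of $W$ and $W'$, together with its split value of $Z$ if $A=1$. Two pairs *collide* if a visible entry of one equals a visible entry of the other, in the same alphabet.

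Fix a connected graph on $v\le J+1$ independent pairs. We claim that
$$\mathbb P(\text{all adjacent pairs collide})\le C\xi^{v-1}.\tag{8}$$
It suffices to consider a spanning tree. Condition on all values of $U$ and $A$. By Assumption 1, the visible entries are then independent, with mass functions bounded by $\tilde f$ or $\tilde g$.

For each tree edge, choose the two entries that are equal. There are at most $9^{v-1}$ choices. The resulting $v-1$ equalities form a forest on the entries, because a cycle would give a closed trail in the spanning tree. By (6), a component of this forest with $i$ equalities has probability at most $k\xi^i$. Distinct components are independent, and (8) follows.

**Step 3: the variance.** An entry of $\rho^{-j}\widehat\mu_j$ is the average of a kernel $\varphi(\zeta_0,\dots,\zeta_j)$ over all choices of one pair from each of the folds $0,\dots,j$. It is conditionally unbiased because the folds are independent. The kernel is bounded by $2^{j+1}$, and it vanishes unless all consecutive pairs collide.

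Expand the second moment, and group two index tuples by the set $\mathcal I\subseteq\{0,\dots,j\}$ of positions where they agree. The terms with $\mathcal I=\emptyset$ contribute at most the squared mean. For $|\mathcal I|=s\ge1$, the fraction of terms is at most $n_0^{-s}$. In that case the two chains form a connected graph on $2j+2-s$ pairs. By (8), the conditional variance is at most
$$C\sum_{s=1}^{j+1}n^{-s}\xi^{2j+1-s}.$$
By (7) and $D\ge n$, its expectation is at most $Cn^{-j-1}D^{-j}$. Multiplying by $\rho^{2j}=(nD)^j$ and summing over the four entries proves the lemma. ∎

### A.4 Proof of Theorem 5

The squared error is always at most $4$. This also covers the case $n_0=0$, since then $n\le C$ and $\Lambda\ge1$.

Otherwise, condition on the auxiliary fold. The split alphabets have size at most $d+n$, and splitting leaves $\|Fx\|_1$ and $\|Gx\|_1$ unchanged. Lemma 2 therefore gives $\gamma\in\mathcal P_\eta$, with
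$$\eta=\frac{\rho\kappa^2\sigma^2}{d+n}=\frac{\kappa^2}{\sqrt\Lambda}\le1.$$
By step 6 of the algorithm and the triangle inequality,
$$\max_j\|\mu_j(\widehat\gamma)-\mu_j(\gamma)\|\le2\max_j\|\widehat\mu_j-\mu_j\|+n^{-1/2}.$$
Theorem 3 and Lemma 4 now give $\mathbb E(\psi(\widehat\gamma)-\psi(\gamma))^2\le C\Lambda^{2q}/n$. Since $\mathbb E[A]\ge\kappa$ and $|\theta|\le1$,
$$|\widehat\theta-\theta|\le\kappa^{-1}\big(|\psi(\widehat\gamma)-\psi(\gamma)|+|\overline{AY}-\mathbb E[AY]|+|\overline A-\mathbb E[A]|\big).$$
The last two terms have second moments at most $1/n$. ∎

## Appendix B. Proofs of the Lower Bound

For the bound $c_k/n$, let $U$ be constant, let $A$ be a fair coin, and let $Z$ and $W$ be independent and uniform. Set $Y=0$ when $A=0$. When $A=1$, let $Y\in\{\pm1\}$ have mean $0$ or $1/(2\sqrt n)$. By Pinsker's inequality, the two sample laws have total variation distance at most $1/2$, and Le Cam's bound applies.

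We now assume $\beta\ge4/d$ and $n\le c_kd$. Set $\delta=1/100$. We first choose a large integer $L$ depending only on $k$, and then choose $c_k$ small. All constants $c$ and $C$ below depend only on $k$.

### B.1 The Hard Instances

**The confounder.** Index $k\times k$ matrices by the *levels* $0,\dots,q$. Let $K$ be the adjacency matrix of the path on these levels. For $t\in[0,1]$, set
$$J_t=I+te_qe_q^\top,\qquad K_t=J_t^{-1/2}KJ_t^{-1/2}.$$
Let $(\lambda_u,\varphi_u)_{u\in[k]}$ be an orthonormal eigensystem of $K_t$. Then $|\lambda_u|\le2$.

The matrix $K_t$ is tridiagonal with nonzero entries next to the diagonal, so none of its eigenvectors vanishes at level $0$. The set of triples consisting of $t$, an eigenvalue and a corresponding unit eigenvector is compact. Hence $\varphi_u(0)^2\ge c$ uniformly in $t$ and $u$. Define $\nu_u$ and $\ell_u\in\mathbb R^q$ by
$$\nu_u=\varphi_u(0)^2,\qquad(1,\ell_u)=J_t^{1/2}\varphi_u/\varphi_u(0),$$
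where $(1,\ell_u)$ is a column vector. Then $\|\ell_u\|_1\le C$, and
$$\sum_u\nu_u(1,\ell_u)(1,\ell_u)^\top=J_t,\qquad\sum_u\nu_u\lambda_u(1,\ell_u)(1,\ell_u)^\top=K.\tag{9}$$
In particular, $\nu$ is a probability vector and $\sum_u\nu_u\ell_u=0$. Draw $U$ from $\nu$.

**Treatment and outcome.** Given $U=u$, draw a *mark* $\chi\in\{-1,0,1\}$ with probability $(1+\chi\lambda_u/4)/3$. The marks $-1$, $0$ and $1$ encode $(A,Y)=(1,0)$, $(1,1)$ and $(0,0)$, respectively.

**The proxies.** Set
$$N_1=\lfloor d/2^{q+1}\rfloor,\qquad d_1=2^qN_1,\qquad N_0=\max\{\lceil1/\beta\rceil,Ln\},\qquad\tau=3\sqrt k\,\sigma.$$
For small enough $c_k$,
$$N_1\ge Ln,\quad\frac d4\le d_1\le\frac d2,\quad N_0\le\min\Big\{\frac d2,LD\Big\},\quad\tau\le1,\quad\tau\|\ell_u\|_1\le\frac12.\tag{10}$$

Each alphabet contains $N_0$ *blank* symbols of type $x=0\in\mathbb R^q$, each with base mass $b_0=1/(2N_0)$. For every $x\in\{\pm1\}^q$, it contains $N_x=N_1$ *informative* symbols of type $x$, each with base mass $b_x=1/(2d_1)$. The remaining symbols are unused. All base masses are at most $1/N_0$.

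Given $U=u$, draw $Z$ and $W$ independently of each other and of the mark. A symbol of type $x$ has probability $b_x(1+\tau x^\top\ell_u)$.

Call the resulting law $P_t$. The marginal probability of a symbol of type $x$ is $b_x$. By (9), if $z$ and $w$ have types $x$ and $y$, then
$$P_t(\chi,z,w)=\tfrac13b_xb_y\,\Gamma_{t,\chi}(x,y),\qquad\Gamma_{t,\chi}(x,y)=(1,\tau x)^\top\big(J_t+\tfrac\chi4K\big)(1,\tau y).\tag{11}$$
We have $\Gamma_{t,\chi}\ge1/8$, since it is a $\nu$-average of products of three factors that are each at least $1/2$.

**Lemma 9.** *For $t\in[0,1]$, the law $P_t$ belongs to $\mathcal M$, and its target satisfies $|\theta_t-\theta_0|\ge ct$.*

*Proof.* Assumption 1 holds by construction. We have $\pi_u=\nu_u(2-\lambda_u/4)/3\ge\nu_u/2\ge\kappa$. Every conditional proxy probability is at most $\max\{3/d,1/(2N_0)\}\le\beta$.

For completeness, take $\xi\in\mathbb R^k$ and put $y=\sum_u\xi_u(1,\ell_u)$. With $x$ uniform on $\{\pm1\}^q$,
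$$\|F\xi\|_1=\tfrac12|y_0|+\tfrac12\,\mathbb E\Big|y_0+\tau\sum_{i\ge1}x_iy_i\Big|\ge\frac\tau2\|y\|_\infty.$$
By (9), the square matrix with columns $\sqrt{\nu_u}(1,\ell_u)$ has all singular values at least $1$. Hence $\|y\|^2\ge\sum_u\xi_u^2/\nu_u\ge\|\xi\|_1^2$. This gives $\|F\xi\|_1\ge\sigma\|\xi\|_1$, and $G=F$.

Finally, $m_u=1/(2-\lambda_u/4)$. With $R_t=2J_t-K/4$,
$$\theta_t=\big[(2I-K_t/4)^{-1}\big]_{00}=[R_t^{-1}]_{00},\qquad\frac{d\theta_t}{dt}=-2\big([R_t^{-1}]_{0q}\big)^2.$$
The matrix $R_t$ is tridiagonal and positive definite. By the cofactor formula, $[R_t^{-1}]_{0q}=4^{-q}/\det R_t\ge c$. ∎

Let $Q_t$ be the law of $n$ observations from $P_t$ after the two alphabets are relabelled by independent uniform permutations. Relabelling preserves the target and membership in $\mathcal M$.

We view a sample $o$ as a marked bipartite multigraph. Its vertices are the observed symbols, and observation $i$ is an edge between $Z_i$ and $W_i$ with mark $\chi_i$.

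### B.2 Approximate Factorisation of the Likelihood

Given numbers $p_1,p_2,\ldots\in[0,1]$, assign independent types $X_v$ to the vertices of a connected component $\mathcal C$ as follows. With probability $p_{\deg v}$, the type $X_v$ is uniform on $\{\pm1\}^q$. Otherwise it is $0$. Define
$$\Phi_t(\mathcal C)=\mathbb E\prod_{(\chi,z,w)\in\mathcal C}\Gamma_{t,\chi}(X_z,X_w),\tag{12}$$
where the product runs over the edges of $\mathcal C$.

**Lemma 10.** *There are numbers $p_j$ and a function $w_*\ge0$, none depending on $t$, with the following properties. For $j\ge2$, we have $p_j\le8N_0/d$. The measure*
$$\widetilde Q_t(o)=w_*(o)\prod_{\text{components }\mathcal C\text{ of }o}\Phi_t(\mathcal C)$$
*satisfies $\widetilde Q_t\ge Q_t$ pointwise and has total mass at most $1+\delta$.*

*Proof.* A *class* is a side ($Z$ or $W$) together with a type. There are $R=2(2^q+1)$ classes, and class $\iota$ contains $N_\iota\ge Ln$ symbols. For an assignment $x(\cdot)$ of types to the vertices of $o$, let $v_\iota\le n$ count the vertices in class $\iota$. Let $v_Z$ and $v_W$ count the vertices on each side. The joint probability of the sample and its types is
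$$Q_t(o,x)=\frac{\prod_\iota(N_\iota)_{v_\iota}}{(d)_{v_Z}(d)_{v_W}}\prod_{i=1}^n\tfrac13\,b_{x(z_i)}b_{x(w_i)}\Gamma_{t,\chi_i}\big(x(z_i),x(w_i)\big).\tag{13}$$
Only the falling factorials in the numerator couple the types of different components. We replace them by exponential functions of $v_\iota$.

For a class of type $x$, we have $\mathbb Ev_\iota=N_x(1-(1-b_x)^n)$. This does not depend on $t$, and it is the same for all informative classes. Put $\bar v_\iota=\lfloor\mathbb Ev_\iota\rfloor$ and $N_\iota'=N_\iota-\bar v_\iota\in[N_\iota/2,N_\iota]$. Dropping the subscript, we claim that for $0\le v\le n$,
$$1\le\frac{(N)_{\bar v}\,(N')^{v-\bar v}}{(N)_v}\le\exp\Big(\frac{2(v-\bar v)^2}N\Big).\tag{14}$$
With $h=|v-\bar v|$, the ratio equals $\prod_{i=0}^{h-1}N'/(N'-i)$ if $v\ge\bar v$, and $\prod_{i=1}^h(N'+i)/N'$ otherwise. Each factor lies in $[1,e^{2i/N}]$, which proves (14).

Define $\widetilde Q_t(o,x)$ by replacing each $(N_\iota)_{v_\iota}$ in (13) with the numerator in (14). Then $\widetilde Q_t\ge Q_t$. Its total mass is at most
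$$\mathbb E\exp\Big(\frac4L\sum_\iota\Xi_\iota\Big),\qquad\Xi_\iota=\frac{(v_\iota-\bar v_\iota)^2}{2n}.$$

Here $v_\iota$ is distributed as the number of distinct symbols of class $\iota$ in an independent sample from $P_t$. One observation changes this number by at most $1$. Integrating McDiarmid's bound gives $\mathbb E\exp((v_\iota-\mathbb Ev_\iota)^2/n)\le3$, and so $\mathbb Ee^{\Xi_\iota}\le3e\le9$. For $L\ge4R$, the inequalities of Hölder and Jensen bound the total mass by $9^{4R/L}$. This is at most $1+\delta$ for large $L$.

Now sum $\widetilde Q_t(o,x)$ over $x$. A vertex of degree $j$ and type $x$ carries the weight $N_x'b_x^j$, and the sum factorises over components. Normalising these weights at each vertex gives (12). The normalising constants do not depend on $t$ and are absorbed into $w_*$. The probability of an informative type satisfies
$$p_j\le\frac{d_1(2d_1)^{-j}}{(N_0/2)(2N_0)^{-j}}=2(N_0/d_1)^{j-1}.$$
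If $N_0\le d_1$, this is at most $2N_0/d_1$ for $j\ge2$. If $N_0>d_1$, then $p_j\le1\le2N_0/d_1$. In both cases $p_j\le8N_0/d$. ∎

### B.3 The Information in a Tree

**Lemma 11.** *Let $\alpha=(8\tau^2N_0/d)^{2q}$ and $C_1=32k^2$. If $\mathcal C$ is a tree with $m$ edges, then*
$$\Big|\log\frac{\Phi_t(\mathcal C)}{\Phi_0(\mathcal C)}\Big|\le t\,\alpha\,C_1^m\,\mathbf 1\{m\ge2q+1\}.$$

*Proof.* Expand each factor of (12) using (11). A term of the expansion assigns a level in $\{0,\dots,q\}$ to each of the $2m$ edge ends. It is a product of $m$ entries of the matrices $J_t+\chi K/4$ and of one expectation per vertex. A nonzero term obeys two rules.

- The levels at the two ends of an edge differ by at most one, since the matrices are tridiagonal.
- At each vertex, every positive level occurs an even number of times, since the coordinates of an informative type are independent signs.

Call a vertex *active* if a positive level occurs there. In a nonzero term, an active vertex has degree at least two and contributes a factor of at most $\tau^2p_{\deg v}\le\min\{1,8\tau^2N_0/d\}$. Every other vertex contributes $1$.

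A term depends on $t$ only if some edge has levels $(q,q)$. Start at either endpoint of such an edge and walk away from it as follows. On reaching a vertex at a positive level, leave through another edge end with the same level, which exists by the second rule. Stop on reaching a vertex at level $0$.

The walk never backtracks, so it ends because $\mathcal C$ is a finite tree. The level falls by at most one along each edge. The walk therefore passes through at least $q$ active vertices and uses at least $q$ further edges. The walks from the two endpoints are disjoint. Hence a nonzero term that depends on $t$ has at least $2q$ active vertices, and it exists only if $m\ge2q+1$.

There are $k^{2m}$ terms. Matrix entries are bounded by $2$, and their derivatives in $t$ are bounded by $1$. Thus
$$|\partial_t\Phi_t(\mathcal C)|\le k^{2m}\,m\,2^m\,\alpha\,\mathbf 1\{m\ge2q+1\}.$$
Divide by $\Phi_t(\mathcal C)\ge8^{-m}$, use $m\le2^m$, and integrate over $t$. ∎

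### B.4 Concentration of the Log-Likelihood Ratio

Let $\mathcal F$ be the event that the sample graph is a forest, where a repeated edge counts as a cycle. Define
$$S_t=\sum_{\text{tree components }\mathcal C}\log\frac{\Phi_t(\mathcal C)}{\Phi_0(\mathcal C)}.$$
On $\mathcal F$, we have $\widetilde Q_t=e^{S_t}\widetilde Q_0$.

**Lemma 12.** *For all $s,t\in[0,1]$,*
$$Q_s(\mathcal F)\ge1-\delta,\qquad\operatorname{Var}_{Q_s}S_t\le Ct^2n\Lambda^{-2q}.$$

*Proof.* Both $\mathcal F$ and $S_t$ are invariant under relabelling, so we may work with independent observations from $P_s$. Write $b(z)$ for the base mass of a symbol.

We have $P_s(z,w)\le\frac94b(z)b(w)$ and $\sum_zb(z)^2\le1/N_0$. Given $2j$ distinct observations in order, the probability that they satisfy $Z_1=Z_2,\ W_2=W_3,\ \dots,\ W_{2j}=W_1$ is therefore at most $(9/(4N_0))^{2j}$. A union bound gives
$$Q_s(\mathcal F^c)\le\sum_{j\ge1}\Big(\frac9{4L}\Big)^{2j}\le\delta$$
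for large $L$.

Let $m_i$ be the number of edges in the component of observation $i$. If $m_i\ge m$, there is a tree on $m$ observations, including $i$, in which adjacent observations share a symbol. By Cayley's formula, there are at most $\binom{n-1}{m-1}m^{m-2}\le(en)^{m-1}$ such trees. Expose the observations of a fixed tree outwards from $i$. Each shares a symbol with its parent with conditional probability at most $2/N_0$. Thus
$$\mathbb P(m_i\ge m)\le(2en/N_0)^{m-1}.$$

Deleting observation $i$ replaces its component by at most two smaller ones. By Lemma 11, this changes $S_t$ by at most $3t\alpha C_1^{m_i}\mathbf 1\{m_i\ge2q+1\}$. For $L\ge4eC_1^2$, the Efron–Stein inequality gives
$$\operatorname{Var}S_t\le9t^2\alpha^2n\sum_{m\ge2q+1}C_1^{2m}\Big(\frac{2en}{N_0}\Big)^{m-1}\le Ct^2n\Big(\frac{\tau^4N_0n}{d^2}\Big)^{2q}.$$
Since $\tau=3\sqrt k\sigma$, $N_0\le LD$ and $n\le d$, the last bracket is at most $C/\Lambda$. ∎

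### B.5 Proof of Theorem 6

Choose $t_*=\min\{1,c\Lambda^q/\sqrt n\}$, with $c$ so small that the variances in Lemma 12 are at most $\delta^3$ for $t\le t_*$. Fix such a $t$. For $s\in\{0,t\}$, let
$$E_s=\mathcal F\cap\{|S_t-\mathbb E_{Q_s}S_t|\le\delta\}.$$
By Chebyshev's inequality, $Q_s(E_s)\ge1-2\delta$. There are two cases.

*Case 1: $E_0$ and $E_t$ are disjoint.* Then $\mathrm{TV}(Q_0,Q_t)\ge1-4\delta$.

*Case 2: they intersect.* On $E=E_0\cup E_t$, the statistic $S_t$ then lies in an interval $[y,y+4\delta]$. By Lemma 10,
$$1-2\delta\le\widetilde Q_t(E)\le e^{y+4\delta}\,\widetilde Q_0(E)\le e^{y+4\delta}(1+\delta),$$
so $e^y\ge1-7\delta$. The nonnegative measure $\widetilde Q_t-Q_t$ has mass at most $\delta$. Hence, for every event $E'$,
$$Q_t(E')\ge\widetilde Q_t(E'\cap E)-\delta\ge(1-7\delta)\,Q_0(E'\cap E)-\delta\ge Q_0(E')-10\delta.$$
Thus $\mathrm{TV}(Q_0,Q_t)\le10\delta$.

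We have shown that $\mathrm{TV}(Q_0,Q_t)\notin(0.1,0.96)$ for every $t\in[0,t_*]$. This distance vanishes at $t=0$. It is continuous in $t$, because the sample space is finite and (13) is a polynomial in $t$. Therefore $\mathrm{TV}(Q_0,Q_{t_*})\le0.1$. Le Cam's bound and Lemma 9 give
$$\mathfrak R\ge ct_*^2\ge c_k\min\{1,\Lambda^{2q}/n\}.\qquad∎$$

## Appendix C. The First Stage and Ill-posedness

### C.1 Proof of Proposition 1

Use the randomly relabelled law $P_0$ from Appendix B. By (11), a symbol of type $x$ has $s(z)=1/(2-\tau x_1/4)$. The values for $x_1=\pm1$ differ by at least $\tau/8$. Each informative symbol has probability at least $1/(6d_1)$ given $A=1$.

Reveal to the estimator which labels are informative, together with the types of all observed labels. The remaining informative types are then arranged uniformly at random. Since $n\le d_1/4$, at least $d_1/2$ informative $Z$-labels are unobserved. For each of them, both signs of $x_1$ have conditional probability at least $1/4$. The Bayes risk is therefore at least
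$$\frac{d_1}2\cdot\frac1{6d_1}\cdot\frac3{16}\Big(\frac\tau8\Big)^2\ge c_k\sigma^2.\qquad∎$$

### C.2 Proof of Proposition 8

All $L_p$ norms below are conditional on $A=1$. For a function $x$ of $U$, let $S_Zx=\mathbb E[x(U)\mid Z,A=1]$, and define $S_W$ in the same way. Both maps are contractions, and Assumption 1 gives $\mathcal K=S_ZS_W^*$. With $y_u=\mathbb P(U=u\mid A=1)\,x(u)$,
$$\|S_Zx\|_{L_1}=\|Fy\|_1,\qquad\|S_Wx\|_{L_1}=\|Gy\|_1,\qquad\|x\|_{L_1}=\|y\|_1.$$
Overlap gives $\|x\|_{L_1}\ge\sqrt\kappa\,\|x\|_{L_2}$ and $\|x\|_{L_2}\ge\sqrt\kappa\,\|x\|_\infty$.

(a) We have $\|S_Zx\|_{L_2}\ge\|Fy\|_1\ge\sigma\sqrt\kappa\,\|x\|_{L_2}$, and likewise for $S_W$. This proves the claims about $\mathcal K$. On the range of $G$, the functional $Gy\mapsto m^\top y$ has norm at most $1/\sigma$ with respect to $\|\cdot\|_1$. By the Hahn–Banach theorem, it is represented by some $h$ with $\|h\|_\infty\le1/\sigma$. Then $G^\top h=m$, so $h$ is a bridge function.

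(b) Both factors of $\mathcal K$ are contractions, so each of $S_Z$ and $S_W$ has smallest singular value at least $s$. For $x\ne0$,
$$\|S_Zx\|_{L_1}\ge\frac{\|S_Zx\|_{L_2}^2}{\|x\|_\infty}\ge s^2\sqrt\kappa\,\|x\|_{L_2}\ge s^2\sqrt\kappa\,\|x\|_{L_1}.$$
The same holds for $S_W$. ∎
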